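# Near-Tight Bounds for Connected Swarms in Anonymous Mazes of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent maze traversal, $n$ agents enter an unknown graph at a leaf and must reach a hidden goal without colliding. Rau et al. solve this problem with a connected swarm that follows one single-agent solver. We determine how much better a connected swarm can do when nodes, including the start, can be neither recognized nor marked. For $n\le N$, every randomized algorithm that keeps the communication graph connected has expected makespan and average sum-of-fuels $\Omega(N^2/(n(\log\log N)^2))$ on some maze with at most $N$ nodes and maximum degree three. This holds even with unlimited memory and central control. Conversely, for any fixed maximum degree and sufficiently large $n\le N$, we give a connected, collision-free algorithm with expected makespan $N^2/n^{1-o(1)}$. It assumes that messages can be relayed across the swarm within a time step. In the same setting, the algorithm of Rau et al. needs $\Omega(N^2/(\log\log N)^2)$ expected steps in the worst case, for every solver and every $n$. It can therefore be improved by a factor of about $n$, and connected swarms can do essentially no better.

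## 1 Introduction

Junctions in a pipe or cave network often look alike. A robot may be able to tell the corridors at a junction apart without knowing whether it has been there before. A swarm can compensate, because its members serve as markers. If it must stay in contact by short-range communication, however, it can mark only one connected region at a time.

Single agents in such *anonymous* graphs are well studied. On $N$ nodes of bounded degree, a random walk reaches any node in $O(N^2)$ expected steps [1], and one movable marker gives the same bound deterministically [10]. Quadratic lower bounds are known for deterministic walks [5] and for deterministic automata with one moving pebble [4]. For randomized automata with few pebbles, Edmonds [11] proved a bound of $N^{1+\Omega(1/\log\log N)}$.

More memory or more agents can help. With space $S$, connectivity can be tested in time about $N^2/S$ [7, 15], but these methods start walks at nodes sampled from the whole graph. Independent walks from a common start gain only a logarithmic factor on a cycle [2]. Dispersal takes linear time if there are enough agents to fill the environment [14]. Recent algorithms for collective tree exploration [8] allow agents to share nodes and to communicate at any distance.

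Multi-Agent Maze Traversal (MAMT) [3, 17] adds collision avoidance and local communication. In the algorithm of Rau et al. [17], a *head* runs a single-agent solver while the other agents follow it and stay connected. The makespan is at most the solver's search time plus $2(n-1)$. This is linear with Trémaux's algorithm, which needs recognizable or markable nodes. Such abilities are granted to the solver in addition to the sensing model of [17]. We ask what can be achieved without them.

We make three contributions. (i) We prove that a swarm whose agents stay within distance $\ell$ of each other needs $\Omega(N^2/(\ell(\log\log N)^2))$ expected moves per agent on some anonymous maze of degree three, provided $N/\ell$ exceeds a constant. We know of no earlier near-quadratic bound for randomized agents in this bounded-degree setting, even for a single agent. (ii) We give a connected algorithm that nearly attains the bound on all mazes of bounded degree, using multi-hop messages within each time step. (iii) We deduce that no choice of solver gives the algorithm of [17] a comparable guarantee in anonymous mazes.

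Several ingredients are borrowed. Switchable double covers come from [5], and chains of them appear in [11]. Our arrangement of switches, and the word shortening in Lemma 1, are modeled on Grigorchuk's groups [13]. The algorithm uses the treasure hunt of Bouchard et al. [6] and a Metropolis-type acceptance rule, as in [15]. Moving a swarm by moving its holes is an idea from modular robotics [9].

Section 2 states the problem. Sections 3 and 4 prove the lower and upper bounds. Section 5 compares them with [17], and Section 6 concludes.

## 2 Problem Formulation

We follow [17]. A maze is a simple connected graph $\mathcal G$ with a start leaf $s$ and a goal $g\ne s$. All $n$ agents begin at $s$, and one of them is active. Whenever an active agent leaves $s$, a waiting agent, if any, becomes active there at once.

In each time step, an active agent waits or traverses an edge. Except at $g$, two active agents may not share a node, and no agent may enter a node that was occupied at the beginning of the step.

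The edges at each node carry distinct local *port* numbers. An agent knows:

- its ID;
- the ports of its node, and the port through which it arrived;
- which ports lead to occupied nodes, and which port, if any, leads to $g$.

Nodes have no visible names and cannot be marked. In particular, $s$ looks like any other leaf once all agents have left it.

A message sent through a port reaches the agent on the adjacent node. If that node is empty, it reaches all agents adjacent to that node. Each receiver learns the port through which the message came. This defines the *communication graph*. As in [17], messages can be sent at any time.

An algorithm is *connected* if the communication graph of the active agents outside $g$ is always connected. It has *span* $\ell$ if all $n$ agents are within distance $\ell$ of each other up to and including the first time $\tau$ at which an agent is adjacent to $g$. Waiting agents share $s$ with an active agent, so a connected algorithm has span $2n$.

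The *makespan* is the time at which the last agent reaches $g$. The *average sum-of-fuels* is the mean number of moves per agent, and it never exceeds the makespan. Algorithms may be randomized and must finish with probability one. We write $B(x,r)$ for the set of nodes within distance $r$ of $x$. Logarithms are to base two.

## 3 Maze Design

For the lower bound we allow a central controller with unlimited memory. It sees the ball of radius two around every agent, with its ports and occupants, and it notices the goal once an agent is adjacent to it. This subsumes all sensing and messaging above.

*Switches.* Fix $\mu\ge1$, and draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\mathbb F_2^\mu\setminus\{0\}$. For an integer $x\ge1$, let $\nu(x)$ be the exponent of $2$ in $x$. Define involutions $\pi_0,\dots,\pi_\mu$ of $\{0,1,2,\dots\}$ as follows:

- $\pi_0$ swaps $x-1$ and $x$ for every odd $x$.
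- For $c\ge1$, $\pi_c$ swaps $x-1$ and $x$ for every even $x\ge2$ such that coordinate $c$ of $\omega_{\nu(x)}$ is $1$. It fixes all other points.

Given $h\ge1$, restrict these maps to $\{0,\dots,2^h\}$ by omitting the swaps that leave this set.

*Combs and corridors.* A *comb* is a path $p_{-1},p_0,\dots,p_\mu$ together with a further neighbor $y_c$ of $p_c$ for each $0\le c\le\mu$. Take combs numbered $0,\dots,2^h$, and put $L=2\ell+3$. For every comb $x$ and every $c$, add a *corridor* of $L$ edges from $y_c$ in comb $x$ to $y_c$ in comb $\pi_c(x)$.

Number the ports identically in all combs and identically along all corridors. Thus $y_c$ always has the same port for its outgoing corridor and the same port for its incoming corridor. Let $s$ be the leaf $p_{-1}$ of comb $0$, and let $g$ be that of comb $2^h$.

The resulting maze $\mathcal G_\omega$ has maximum degree three and at most $2^{h+1}(\mu+1)(L+2)$ nodes. It is connected because no $\omega_i$ is zero. Every cycle contains a corridor, so the girth is at least $L$.

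Every $\mathcal G_\omega$ is a port-preserving cover of one fixed graph, namely a single comb with a closed corridor at each $y_c$. Hence all these mazes have the same universal covering tree $\mathcal U$.

### 3.1 Mathematical Analysis

**Lemma 1.** *Let $q=2^{\mu-1}/(2^\mu-1)$. Fix a word in $\pi_0,\dots,\pi_\mu$ with $m$ occurrences of $\pi_0$, and apply its letters in order, starting from $0$. The probability of visiting $2^h-1$ is at most $m(q/2)^{h-1}$.*

*Proof.* Up to the first visit the restriction has no effect, so we work on $\{0,1,2,\dots\}$. The maps $\pi_1,\dots,\pi_\mu$ commute. A product of them is described by a vector $b\in\mathbb F_2^\mu$, and for even $x$ it swaps $x-1$ and $x$ exactly when $\langle\omega_{\nu(x)},b\rangle=1$. Write the word as
$$b_0\,\pi_0\,b_1\,\pi_0\cdots\pi_0\,b_m .$$
As $2^h-1$ is odd, the first visit to it happens through a letter $\pi_0$.

We use induction on $h$. For $h=1$, a visit requires $m\ge1$.

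Let $h\ge2$. Call a point *outer* if it is $0$ or $3$ modulo $4$. The map $\pi_0$ exchanges outer and non-outer points, and each $b$ preserves both classes. So the position is outer exactly when an even number of letters $\pi_0$ have been applied. The target $2^h-1$ is outer.

Renumber the outer points by $4z\mapsto2z$ and $4z+3\mapsto2z+1$. The target becomes $2^{h-1}-1$, and the factors of the word act as follows:

- For even $t$, $b_t$ acts as before, with $\omega_{i+1}$ in place of $\omega_i$.
- For odd $t<m$, $\pi_0b_t\pi_0$ acts as $\pi_0$ if $\langle\omega_1,b_t\rangle=1$, and as the identity otherwise.

A final factor $\pi_0b_m$ with odd $m$ visits no outer point and can be dropped. We obtain a new word, which visits $2^{h-1}-1$ if the original word visits $2^h-1$. It depends on $\omega_1$ but not on $\omega_2,\omega_3,\dots$.

There are at most $m/2$ odd indices $t<m$. Each contributes a letter $\pi_0$ with probability at most $q$. The new word therefore has at most $mq/2$ such letters in expectation. Condition on $\omega_1$, apply the induction hypothesis, and average. ∎

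**Lemma 2.** *Fix the random bits of an algorithm of span $\ell\ge2$. For every $\omega$, its run in $\mathcal G_\omega$ up to time $\tau$ is the projection of its run in the goal-free tree $\mathcal U$.*

*Proof.* We show by induction on time that the runs correspond and that the agents in $\mathcal U$ are pairwise within distance $\ell$. Both statements hold initially.

Suppose they hold at a time $k<\tau$. Nodes of $\mathcal U$ within distance two of the swarm are pairwise at distance at most $\ell+4<L$, so they have distinct projections. The controller sees the same in both runs and makes the same moves.

After these moves, any two agents in $\mathcal U$ are at distance at most $\ell+2$. Suppose that the distance of some pair exceeds $\ell$. The path between them projects to a non-backtracking walk in $\mathcal G_\omega$, whose ends are also joined by a path of length at most $\ell$. This gives a cycle of length at most $2\ell+2<L$, a contradiction. ∎

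**Theorem 1.** *There is a constant $K_0$ such that the following holds for all $\ell\ge2$, $N\ge K_0\ell$ and $n\ge1$. For every randomized algorithm of span $\ell$, some anonymous maze with at most $N$ nodes and maximum degree three forces*
$$\Omega\!\left(\frac{N^2}{\ell\,(\log\log(N/\ell))^2}\right)$$
*expected moves per agent, on average over the agents, by time $\tau$.*

*Proof.* Put $\mu=\lceil\log(1+\log(N/\ell))\rceil$. Let $h$ be the largest integer with $2^{h+1}(\mu+1)(L+2)\le N$. For large $K_0$ we have $1\le h\le\log(N/\ell)\le2^\mu-1$. Hence
$$(q/2)^{h-1}=4^{1-h}\Big(1+\frac1{2^\mu-1}\Big)^{h-1}\le e\,4^{1-h}.$$

Fix the random bits and one agent. Its first $t=\lfloor L\,4^{h-1}/6\rfloor$ moves in $\mathcal U$ contain at most $t/L$ complete corridor traversals. Record $\pi_c$ for each traversal of a corridor of type $c$. The direction is irrelevant, since $\pi_c$ is an involution. This word does not depend on $\omega$. By Lemma 2, it determines which combs of $\mathcal G_\omega$ the agent visits during these moves, up to time $\tau$.

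At time $\tau$ the agent is within distance $\ell+1<L$ of $g$. It is therefore in comb $2^h$ or in a corridor attached to that comb, and so it has visited comb $2^h-1$. By Lemma 1, this happens within its first $t$ moves with probability at most $e/6<1/2$.

Its expected number of moves by time $\tau$ is thus at least $t/2=\Omega(N^2/(\mu^2L))$. Average over the agents and the random bits, and choose the worst $\omega$. ∎

## 4 Algorithm Design

Fix a bound $\Delta\ge3$ on the degree, known to the agents. Constants may depend on $\Delta$. We assume $n\ge n_0$ for a sufficiently large constant $n_0=n_0(\Delta)$. If $g$ is adjacent to $s$, the agents enter it one per step, so we exclude this case.

The swarm stays connected and floods all observations and random choices in every time step. We can therefore describe it as having a single controller.

The controller maintains a subtree $\mathcal T$ of $\mathcal G-g$ that contains all active agents outside $g$. Empty nodes of $\mathcal T$ are *holes*. A hole *moves* to a neighbor in $\mathcal T$ when the agent on that neighbor steps into it. The controller also keeps a virtual *walker* on a node of $\mathcal T$. As long as $\mathcal T$ only grows, the walker can recognize the nodes it has visited.

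Put $M=\lfloor n/(2\Delta)\rfloor$. The agents need not know $n$ in advance, because they can count themselves when it is first needed.

> **Algorithm 1: Connected maze traversal**
>
> 1. **Enter**, then **Pack**.
> 2. While the walker is not adjacent to $g$:
>    - (a) Repeat **Hop** until the walker has made at least $M/2$ moves in this iteration. Carry out each move by **Step**. Stop early if the walker becomes adjacent to $g$.
>    - (b) **Pack**.
> 3. **Drain**.

*Enter.* Start with $\mathcal T=\{s\}$, rooted at $s$. The walker performs a depth-first search, with one move every three time steps. If its node has a neighbor outside $\mathcal T$, one such neighbor is attached as a hole and the walker moves there. Otherwise the walker moves to its parent.

In every time step, every hole moves to its parent. A hole arriving at $s$ is filled by a newly activated agent. The procedure stops when an agent is adjacent to $g$, or when $s$ remains empty because all agents are active.

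*Pack.* Root $\mathcal T$ at the walker. In every time step, delete the childless holes from $\mathcal T$ and move every other hole to a child. If a hole at $s$ is filled by a new agent, $s$ stays in $\mathcal T$. Stop when no holes remain.

*Step.* At the start of an iteration, $\mathcal T$ has $n$ nodes and no holes. Of the two classes of its bipartition, call one with the larger number of non-leaves *even*.

Time is divided into *rounds* of two steps. Between rounds, all holes are even non-leaves. In a round, a hole with no other instruction moves to a child and back. Suppose the walker is to move from $u$ to $y$. If $y\notin\mathcal T$, let $w=u$ if $u$ is even, and otherwise let $w$ be a non-leaf neighbor of $u$ in $\mathcal T$. Then perform two rounds:

1. If $w$ is a hole, root $\mathcal T$ at $w$ and find a nearest even non-leaf $v$ that is not a hole. Every hole on the path from $w$ to $v$ advances two edges along it.
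2. Root $\mathcal T$ at $u$. If $u$ is odd, attach $y$ as a hole at the start of the round and move this hole to $u$ and then to $w$. If $u$ is even, attach $y$ in the middle of the round and move this hole to $u$.

Whether or not $y$ was new, one further round is used to inspect the ports of $y$.

*Hop.* We use the following result.

**Treasure hunt [6].** *There is a deterministic algorithm with which a single agent, in an unknown port-numbered graph with distinct node labels, finds a target at distance $d\ge1$ in $O(e(d)\log(2d))$ moves. Here $e(d)$ is the number of edges with an endpoint at distance less than $d$ from the starting node.*

For a constant $\kappa$, define
$$f=2^{\lceil\sqrt{\log n\log\log n}\,\rceil},\qquad a_j=(\Delta+1)f^j,\qquad b_j=\lceil\kappa a_j\log n\rceil .$$
Let $J$ be the largest index with $10b_J\le M$. Then $J\le\log n/\log f$ and $\Omega(n/(f\log n))\le a_J\le n$.

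Run the treasure hunt from $x$ without a target for $b_j-1$ moves, labeling nodes in the order of their first visit in this run. Let $\Lambda_j(x)$ be the set of visited nodes. It depends only on $x$, $j$ and the maze, and it has at most $b_j$ elements. For large enough $\kappa$ and all $j\le J$,
$$|B(x,r)|\le a_j\quad\Longrightarrow\quad B(x,r)\subseteq\Lambda_j(x),\tag{1}$$
because a target in such a ball has $d\le a_j\le n$ and $e(d)\le\Delta a_j$.

A hop from $x$ proceeds as follows:

1. Choose $j\in\{0,\dots,J\}$ uniformly. With probability $1-1/b_j$, end the hop without moving.
2. Explore $\Lambda_j(x)$. Select each of its nodes with probability $1/b_j$, and select $x$ with the remaining probability. Call the result $y$.
3. Walk to $y$ and explore $\Lambda_j(y)$. End the hop at $y$ if $x\in\Lambda_j(y)$, and at $x$ otherwise.

A hop uses at most $5b_j\le M/2$ moves, and at most five in expectation. An iteration of Algorithm 1 therefore contains at most $M$ moves of the walker.

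*Drain.* Root $\mathcal T$ at the walker's node $u$, which is adjacent to $g$. In every second time step, the agent at $u$ enters $g$. The resulting holes descend as in Pack.

### 4.1 Mathematical Analysis

**Lemma 3.** *Suppose that all holes lie in one class of the bipartition of $\mathcal T$.*

- *(a) The communication graph is connected.*
- *(b) Without any move, the controller can determine which ports of an occupied node lead into $\mathcal T$, and to which nodes.*
- *(c) If all holes move to distinct neighbors in $\mathcal T$, then no conflict occurs, and the holes again lie in one class.*

*Proof.* No two holes are adjacent in $\mathcal T$. Consecutive agents on a path of $\mathcal T$ are therefore adjacent or separated by one empty node, which proves (a).

For (b), send a message through a port, and let $y$ be the node behind it. If $y$ is occupied, its agent receives the message directly. If $y$ is a hole, either the port is a known tree port, or another tree neighbor of $y$ receives the message through its tree port to $y$. If $y\notin\mathcal T$, no agent receives it directly or through a tree port.

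For (c), the chosen neighbors are occupied. Distinct agents step into distinct nodes, all of which were empty at the beginning of the step. Every hole changes class. ∎

**Lemma 4.** *Algorithm 1 is connected and conflict-free. On a maze with $N$ nodes its makespan is at most $2n+O(N+W)$, where $W$ is the number of walker moves made in line 2. If $n\ge N$, then $W=0$.*

*Proof.* We check the hypotheses of Lemma 3 for each procedure.

*Enter.* Let $d_i$ be the walker's depth at time $3i$. A hole attached at time $3i$ has depth $3i+d_i+1-k$ at time $k$, until it reaches $s$. Since $d_{i+1}=d_i\pm1$, the numbers $3i+d_i$ are even and strictly increasing.

The holes thus have distinct depths of equal parity. At time $3i$, all older holes have depth at most $d_i-1$. So the walker's node is occupied, and Lemma 3(b) lets the search proceed.

The search meets a neighbor of $g$ within $6N$ steps unless it stops earlier. If $n\ge N$, the agents cannot all leave $s$, so it does not stop earlier.

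*Pack.* Distinct holes have distinct children, and every remaining hole descends in every step. The procedure takes at most $|\mathcal T|$ steps and keeps the root.

*Step.* A tree with $n\ge2\Delta$ nodes and maximum degree at most $\Delta$ has at least $(n-2)/(\Delta-1)\ge n/\Delta$ non-leaves. Hence there are at least $M$ even non-leaves. Each attachment adds one hole, so $v$ exists throughout the iteration. The node $w$ exists because $\mathcal T$ is not a star. Every non-leaf has a child under any choice of root.

In the first round, all even nodes before $v$ on the path are holes, by the choice of $v$. All holes first move to distinct children. Those off the path then return, while those on the path reach the next even node. The destinations are distinct, and afterwards $w$ is not a hole.

In the second round, $y$ belongs to the class of the holes when it is attached. No other hole moves to $u$ or $w$. Afterwards $w$ is an even non-leaf, as required.

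In the last round, $y$ is occupied either at the start or in the middle. Its degree, its neighbors in $\mathcal T$ and its adjacency to $g$ can then be determined. This includes the port leading back to $u$.

Each walker move thus takes at most six time steps. Every iteration but the last contains at least $M/2=\Omega(n)$ moves, which pays for its Pack. The first and last calls of Pack take $O(N)$ steps.

*Drain.* Holes are created at the root every two steps and descend one level per step, so they stay in one class. The root is refilled as long as agents remain outside $g$. All agents arrive within $2n$ steps. ∎

It remains to bound $W$. We may assume $N>n$. Consider hops on the whole maze, with $g$ treated as an ordinary node. They form a Markov chain whose transition probability for $x\ne y$ is $c(x,y)/(J+1)$, where
$$c(x,y)=\sum_{j=0}^J\frac{\mathbf 1[\,y\in\Lambda_j(x)\text{ and }x\in\Lambda_j(y)\,]}{b_j^2}.$$

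This function is symmetric. Let $R$ be the effective resistance in the network with conductances $c$. We use three standard facts [16]:

- $R$ is a metric.
- $R(x,y)$ is the maximum of $(\phi(x)-\phi(y))^2$ over all $\phi$ with $\sum_{\{u,v\}}c(u,v)(\phi(u)-\phi(v))^2\le1$.
- By the commute time identity, the chain reaches $y$ from $x$ in at most $N(J+1)R(x,y)$ expected hops.

By (1) with $j=0$, adjacent nodes of the maze have resistance at most $b_0^2=O(\log^2n)$.

Let $\rho_j(x)$ be the largest integer $r$ with $|B(x,r)|\le a_j$. Then $1\le\rho_j(x)<a_j$ and $|B(x,\rho_j(x)+1)|>a_j$. Writing $d$ for distance in the maze, we also have $\rho_j(z)\ge\rho_j(x)-d(x,z)$. Define
$$R_j=\max\{R(x,y):d(x,y)\le\rho_j(x)+1\},\qquad S_j=\max\{R(x,y):d(x,y)\le\rho_j(x)/6\}.$$

**Lemma 5.** *There is a constant $C$ such that $R_J\le f^2(C\log n)^{J+2}$.*

*Proof.* We first show that
$$R_j\le O(\log n)\,S_j+6b_0^2.\tag{2}$$
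Let $d(x,y)\le\rho_j(x)+1$, and follow a shortest path from $x$ to $y$. At its node $z$, put $r=\rho_j(x)-d(x,z)$, so that $\rho_j(z)\ge r$. While $r\ge6$, advance by $\lfloor r/6\rfloor\ge r/12$ edges, or to $y$ if it is closer. Each advance has resistance at most $S_j$. After $O(\log n)$ advances, at most six edges remain. This proves (2).

Next, for $j<J$, we show that
$$S_{j+1}\le8R_j+4(b_{j+1}/a_j)^2.\tag{3}$$
Let $\rho=\rho_{j+1}(x)$ and $d(x,y)\le\rho/6$. If $\rho_j(x)+1\ge\rho/6$ or $\rho_j(y)+1\ge\rho/6$, then $R(x,y)\le R_j$.

Otherwise consider $A=B(x,\rho_j(x)+1)$ and $A'=B(y,\rho_j(y)+1)$. Both have more than $a_j$ nodes, and both lie in $B(x,\rho/3)$. For distinct $u,v\in B(x,\rho/3)$ we have $v\in B(u,2\rho/3)\subseteq B(x,\rho)$, and likewise with $u$ and $v$ exchanged. By (1), $c(u,v)\ge b_{j+1}^{-2}$.

Let $\phi$ have energy at most one. Every unordered pair occurs at most twice in $A\times A'$, so
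$$\sum_{u\in A,\,v\in A'}(\phi(u)-\phi(v))^2\le2b_{j+1}^2 .$$
Some $u\in A$ and $v\in A'$ therefore satisfy $|\phi(u)-\phi(v)|\le\sqrt2\,b_{j+1}/a_j$. Both $|\phi(x)-\phi(u)|$ and $|\phi(v)-\phi(y)|$ are at most $\sqrt{R_j}$. Hence
$$|\phi(x)-\phi(y)|\le2\sqrt{R_j}+\sqrt2\,b_{j+1}/a_j,$$
and squaring gives (3).

Since $b_{j+1}/a_j=O(f\log n)$, inequalities (2) and (3) yield
$$R_{j+1}\le O(\log n)\,(R_j+f^2\log^2n).$$
Finally, $R_0\le a_0b_0^2=O(\log^2n)$, and the claim follows by induction. ∎

**Lemma 6.** *All nodes $x,y$ satisfy $R(x,y)\le\big(1+(3+\log n)N/a_J\big)R_J$.*

*Proof.* On a shortest path from $x$ to $y$, put $z_0=x$ and $r_i=\rho_J(z_i)+1$. Let $z_{i+1}$ lie $r_i$ edges after $z_i$, for as long as this is possible. Suppose there are $m$ such jumps. Then $R(x,y)\le(m+1)R_J$.

Each of the $m$ balls $B(z_i,r_i)$ has more than $a_J$ nodes. Suppose a node lies in the balls with indices $i_1<\dots<i_k$. For $2\le t\le k$,
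$$\sum_{i_1\le i<i_t}r_i=d(z_{i_1},z_{i_t})\le r_{i_1}+r_{i_t}.$$
Thus $r_{i_t}\ge r_{i_2}+\dots+r_{i_{t-1}}$, and so $r_{i_k}\ge2^{k-3}$. As $r_{i_k}\le n$, we get $k\le3+\log n$. Double counting gives $ma_J\le(3+\log n)N$. ∎

**Theorem 2.** *Fix $\Delta\ge3$, let $n\ge n_0(\Delta)$, and allow messages to be relayed across the swarm within a time step. On every anonymous maze with $N$ nodes and maximum degree at most $\Delta$, Algorithm 1 is connected and conflict-free. For $n<N$, its expected makespan is at most*
$$\frac{N^2}{n}\,2^{O(\sqrt{\log n\log\log n})}.$$
*For $n\ge N$, its makespan is at most $2n+O(N)$.*

*Proof.* By Lemma 4, we only need to bound $\mathbb E[W]$ for $n<N$. Line 2 stops before the chain would reach $g$. Conditional on the past, each hop costs at most five moves in expectation. Hence
$$\mathbb E[W]\le5N(J+1)\max_xR(x,g).$$
Lemmas 5 and 6, with $a_J=\Omega(n/(f\log n))$, bound this by $(N^2/n)\,f^3\,(C'\log n)^{J+5}$ for a constant $C'$. Both $\log f$ and $J\log\log n$ are $O(\sqrt{\log n\log\log n})$. The remaining terms satisfy $2n+O(N)=O(N^2/n)$. ∎

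### 4.2 Time and Space Complexity Analysis

*Space Complexity.* The agents store $\mathcal T$, which has $O(n)$ nodes, and the record of one hop, which has $O(n)$ moves. Their memory is bounded in terms of $n$ and $\Delta$, independently of $N$.

*Time Complexity.* Theorem 2 counts movement steps. Within each step, flooding takes $O(n)$ message rounds, whereas the algorithm of [17] needs only a constant number. Theorem 1 holds however many rounds are used.

## 5 Results

The two theorems determine the optimal performance of connected swarms up to a subpolynomial factor.

**Corollary 1.** *Under the assumptions of Theorem 2, let $n_0\le n\le N$. Over anonymous mazes with at most $N$ nodes and maximum degree at most $\Delta$, the optimal worst-case expected makespan of a connected algorithm is $N^{2\pm o(1)}/n$. The same holds for the average sum-of-fuels. The lower bound $\Omega(N^2/(n(\log\log N)^2))$ holds for all $1\le n\le N$.*

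*Proof.* Theorem 2 gives the upper bounds. If $N\ge2K_0n$, apply Theorem 1 with $\ell=2n$. Otherwise, a path on $N$ nodes forces $N-1=\Omega(N^2/n)$ moves per agent. ∎

**Corollary 2.** *Run the algorithm of [17] with any randomized single-agent solver that can neither recognize nor mark nodes. There is a maze with at most $N$ nodes and maximum degree three on which the expected makespan is $\Omega(N^2/(\log\log N)^2)$ for every $n$.*

*Proof.* By Lemma 1 of [17], the head reproduces the solver's walk until it is adjacent to the goal. Apply Theorem 1 to the solver, with one agent and $\ell=2$. ∎

For each fixed maze, [17] shows that the ratio of its makespan to that of a full-knowledge strategy tends to one as $n$ grows. Our bounds show how many agents this takes in anonymous mazes of bounded degree. When $s$ and $g$ are not adjacent, the full-knowledge makespan lies between $2(n-1)$ and $N+2n$. A bounded worst-case ratio therefore requires $N^{2-o(1)}$ agents for the algorithm of [17], and $N^{1-o(1)}$ agents for any connected algorithm. Algorithm 1 achieves the ratio $1+O(N/n)$ once $n\ge\max(N,n_0)$.

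## 6 Conclusion

In anonymous mazes of bounded degree, a connected swarm of $n\le N$ agents can search about $n$ times faster than a head that follows a single-agent solver. No connected swarm can do essentially better.

The bounds leave a factor of $(\log\log N)^2\,2^{O(\sqrt{\log n\log\log n})}$ open. The lower bound relies on the start being unrecognizable, and the upper bound relies on multi-hop messages within a time step. Removing these two assumptions and treating unbounded degrees remain open problems.
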